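# Without Social Distancing, Growth is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

*Nearest-neighbor condensation* seeks a small subset of a labeled point set that still classifies the whole set correctly. The popular FCNN heuristic builds such a subset in batches. Flores-Velazco proved that inserting the points one by one yields $O(\kappa\log\frac1\gamma)$ points, where $\kappa$ counts the nearest-enemy points and $\gamma$ is the margin, and that batches can yield $\Omega(\kappa^2)$.

We ask how much batches can cost, and find that the cost is exactly one exponential. In terms of the number $k$ of border points, the worst case of FCNN is $2^{\Theta(k)}$ in every fixed dimension $d\ge2$. In terms of $\kappa$ and small $\gamma$, it is $(1/\gamma)^{\Theta(\kappa)}$ in every sufficiently large fixed dimension, but only $(\log\frac1\gamma)^{O(\kappa)}$ in the plane. Two classes suffice for the lower-bounds.

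## 1 Introduction

A *training set* is a set $P\subset\mathbb R^d$ of $n$ points, divided into $c\ge2$ *classes*. The *nearest-neighbor rule* gives a query the class of the closest stored point. Storing all of $P$ is expensive, so one looks for a small *consistent* subset, meaning one over which the rule classifies every point of $P$ correctly [11]. This task is known as *condensation*.

Angiulli's FCNN algorithm [1] grows a consistent subset by letting every selected point recruit one point that it misclassifies. Points recruited in the same iteration may be very close to one another. Flores-Velazco [6] identified this as a weakness, and removed it in SFCNN, which accepts only one recruit per iteration. In his experiments the two algorithms are practically indistinguishable. How far apart can they be in the worst case?

**Related work.** Finding a smallest consistent subset is NP-hard [12]; see [3, 10] for approximation algorithms and further hardness results. For Hart's CNN heuristic, Christiansen [4] gave a size bound independent of $n$.

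Flores-Velazco and Mount [8] analyzed heuristics through the numbers $\kappa$ and $k$ of nearest-enemy and border points. Their algorithms RSS and VSS select $O(\kappa)$ and at most $k$ points, respectively. For FCNN they proved a lower-bound of $\Omega(k)$, and asked whether there is an upper-bound in terms of either parameter. The border points themselves form a consistent subset, and can be found in $O(nk^2)$ time [5, 7].

The closest work is [6] (see also [9]). It bounds SFCNN by $O(\kappa\log\frac1\gamma)$, and gives a set in $\mathbb R^3$ with eleven classes on which FCNN selects $\Omega(\kappa/\xi)$ points. That set has $\kappa=\Theta(1/\xi)$, so the resulting lower-bound is quadratic in $\kappa$.

**Contributions.** Our results hold in fixed dimension $d$.

- FCNN stops after $O(k)$ iterations and selects $2^{O(k)}$ points, regardless of $n$ and of the margin. This answers the question of [8] for $k$.
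- This is tight for every $d\ge2$. On a planar set with two classes, FCNN selects $2^{\Omega(k)}$ points while SFCNN selects $O(k\log k)$.
- FCNN selects $(2/\gamma)^{O(\kappa)}$ points, the exponential of the bound for SFCNN. This is tight for $d\ge67$ and $\gamma\le(5\kappa)^{-2}$.
- Some restriction on the dimension is necessary there: in the plane, FCNN selects only $(\log\frac4\gamma)^{O(\kappa)}$ points.

**Preliminaries.** Two points of $P$ are *friends* if they share a class and *enemies* otherwise. For each $p\in P$ fix a closest enemy $\mathrm{ne}(p)$, and put $\rho(p)=|p-\mathrm{ne}(p)|$. The number of distinct points $\mathrm{ne}(p)$ is $\kappa$. The *margin* is $\gamma=\min_p\rho(p)/\operatorname{diam}P$.

We call $p$ a *border point* if some $z\in\mathbb R^d$ has both $p$ and an enemy of $p$ among its nearest points in $P$. There are $k$ border points. Every $\mathrm{ne}(p)$ is one of them [8, Lemma 5], so $\kappa\le k$. Embedding $P$ in a higher dimension changes none of these parameters. Logarithms are binary, and hidden constants depend only on $d$.

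## 2 Nearby Points Multiply

FCNN starts with the *centroids*, that is, the training points closest to the means of the classes. It then repeats these steps until nothing is nominated.

1. Assign each point of $P$ to a nearest selected point, its *owner*.
2. Let each selected point that owns an enemy *nominate* the closest enemy it owns.
3. Select all the nominees.

A nominee is a *child* of its nominator. We assume that ties are resolved so that a point changes owner only in favor of a newly selected point. Any fixed order on $P$ achieves this. Our lower-bounds do not depend on the treatment of ties.

**Theorem 1.** *For every $m\ge1$ there is a training set in $\mathbb R^2$ with two classes, $k\le28m+2$, $1/\gamma=O(m)$ and $n=O(m2^m)$, on which FCNN selects at least $2^m$ points.*

On this set SFCNN selects $O(m\log(2m))$ points, by [6, Theorem 2].

We borrow from [6] the idea of passing the selection between layers of nearby points, and of doubling their size along the way. There, doubling a layer creates new nearest-enemy points in proportion to its size. We instead let a tiny row of points nominate in two opposite directions, and steer both copies into a single row. This costs only a constant number of border points. We first describe the *sites* where the rows will lie.

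**The gadget.** Let $u=(2,3)$, and call $\langle u,v\rangle$ the *height* of $v$. The gadget has seven sites, each with an *axis* $a_v$.

| Site | Position | Class | Parents | Axis | Height | Squared distances to $v_1,v_2,\dots$ |
|---|---|---|---|---|---|---|
| $v_1$ | $(0,0)$ | red | | $(0,1)$ | 0 | |
| $v_2$ | $(0,3)$ | blue | $v_1$ | $(2,1)$ | 9 | 9 |
| $v_3$ | $(0,-4)$ | blue | $v_1$ | $(6,1)$ | −12 | 16, 49 |
| $v_4$ | $(-2,2)$ | red | $v_2$ | $(0,1)$ | 2 | 8, 5, 40 |
| $v_5$ | $(4,5)$ | red | $v_2$ | $(5,-3)$ | 23 | 41, 20, 97, 45 |
| $v_6$ | $(6,-3)$ | red | $v_3$ | $(3,5)$ | 3 | 45, 72, 37, 89, 68 |
| $v_7$ | $(9,2)$ | blue | $v_5,v_6$ | $(2,3)$ | 24 | 85, 82, 117, 121, 34, 34 |

Run the iterations on the sites, starting from $\{v_1\}$ and counting all tied nearest sites as owners. The last column shows that the nominations are exactly the following.

1. $v_1\to v_2$.
2. $v_1\to v_3$ and $v_2\to v_4$.
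3. $v_2\to v_5$ and $v_3\to v_6$.
4. $v_5\to v_7$ and $v_6\to v_7$.

The only tie occurs in the last iteration. Before these four iterations the highest selected site is $v_1,v_2,v_2,v_5$, respectively. So the highest site always has a nominee inside the gadget.

**Gadgets in series.** Let $w=v_7+Lu$ for a large constant $L$. Take the translates of the gadget by $w,2w,\dots,mw$, together with the untranslated site $v_7$. This extra site and the first copy of $v_1$ are the *roots*, from which the run starts.

For gadget sites $x,x',y$ and $i\ge1$,
$$|y+iw-x|^2-|y+iw-x'|^2=2iL\langle u,x'-x\rangle+O(i).$$
Hence, for large $L$ independent of $m$, all later copies are owned by the highest selected site of the current copy. That site prefers its nominee inside the copy, and earlier copies own no unselected site. The four iterations therefore proceed as above.

Afterwards $v_7$ owns all later copies. Since $|Lu+y|^2=L^2|u|^2+2L\langle u,y\rangle+O(1)$, it nominates the lowest red site of the next copy, which is $v_1$. The process then repeats.

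We need two more facts, both read from the table. If $s$ is a parent of $v$, then $v-s$ is parallel to $a_s$, and $a_v$ is neither parallel nor orthogonal to $a_s$. This includes the step from $v_7$ to the next $v_1$.

**The rows.** Each site $v$ receives a set $Y_v$ of *offsets*, lying on a line orthogonal to $a_v$. Its *row* is $v+\varepsilon Y_v$, with the class of $v$. We choose $\varepsilon>0$ sufficiently small after all offsets are fixed.

Start with $Y=\{0\}$ at the red root. If $v$ has a single parent $s$, slide each $x\in Y_s$ parallel to $v-s$ onto the line $\langle a_v,\cdot\rangle=0$. These *images* form $Y_v$. We have
$$|(v+\varepsilon y)-(s+\varepsilon x)|^2=|v-s|^2+2\varepsilon\langle v-s,y-x\rangle+\varepsilon^2|y-x|^2.\tag{1}$$
As $\langle v-s,x\rangle$ is constant on $Y_s$, the point of the row of $s$ nearest to $v+\varepsilon y$ is given by the $x$ nearest to $y$. If $y$ is the image of $x$, then $x$ is the orthogonal projection of $y$ onto the line of $Y_s$, and so is the unique nearest offset.

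Now let $v$ be a copy of $v_7$, with parents $s=v_5$ and $s'=v_6$. Slide $Y_s$ parallel to $v-s$, and $Y_{s'}$ parallel to $v-s'$, onto the line $\langle u,\cdot\rangle=-M$. The images together form $Y_v$. The lines of $Y_s$ and $Y_{s'}$ pass through $0$. So by (1), the point $v+\varepsilon y$ is closer to the row of $s$ if $\langle s'-s,y\rangle<0$, and closer to that of $s'$ if $\langle s'-s,y\rangle>0$. We have
$$\langle u,v-s\rangle=1,\quad\langle u,v-s'\rangle=21,\quad\langle s'-s,v-s\rangle=34,\quad\langle s'-s,v-s'\rangle=-34.$$
Thus, for large $M$, the functional $\langle s'-s,\cdot\rangle$ is negative on the images of $Y_s$ and positive on those of $Y_{s'}$. Each image is then closest to the point it came from, and $|Y_v|=|Y_s|+|Y_{s'}|$. In particular, the last row has $2^m$ points.

**The shields.** Let $|Y_v|\ge2$, and let $s$ be the parent of $v$, taking $s=v_5$ if there are two. The functional $\langle v-s,\cdot\rangle$ is not constant on the line of $Y_v$. Let $y_0$ be the end of $Y_v$ that minimizes it, and $y_1$ the other end.

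The offset $y_0$ is the image of some $x_0\in Y_s$. For a copy of $v_7$, this holds because $\langle v-s,\cdot\rangle$ and $\langle s'-s,\cdot\rangle$ both increase in the direction $(3,-2)$ of the row. For small $\eta>0$, the offset $y=y_0+\eta(y_1-y_0)$ satisfies these conditions:

- its unique nearest offset in $Y_s$ is $x_0$;
- $\langle v-s,y\rangle>\langle v-s,y_0\rangle$;
- $\langle s'-s,y\rangle<0$, if $v$ has a second parent $s'$.

The conditions are open, so they also hold for two offsets $y^+,y^-$ on opposite sides of the line of $Y_v$. Add the *shields* $v+\varepsilon y^\pm$, with the class of $v$. A row and its shields, if any, form a *cluster*.

Apart from the shields and the two ends, every point of a cluster is interior to the cluster's convex hull. Its Voronoi cell therefore has diameter $O(\varepsilon)$ and meets no cell of an enemy. So each cluster contains at most four border points.

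**The training set.** The clusters away from the roots have $O(2^m)$ points in total, within a region of diameter $O(m)$. As the cluster of each root, take a triangle of size $O(\varepsilon)$ with $N$ points in its interior. A suitable $N=O(m2^m)$ brings each class mean within distance $1$ of its root. Sites are at least $\sqrt5$ apart, so the centroids lie in the root clusters. We regard each centroid as the row of its root. Its exact position is irrelevant, because the children of the red root are single points.

For small $\varepsilon$, every strict comparison of distances between sites also holds between points of their clusters. Suppose that FCNN has selected exactly the rows of the sites selected so far in the run on the sites. If a site makes no nomination, the points of its row own no enemies.

If $s$ nominates $v$, then each point in the row of $s$ owns its image in the row of $v$, and no other point of that row. It may also own the shields of $v$, which are farther away by (1), and enemies at farther sites. It therefore nominates its image.

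By induction FCNN selects every row. Finally, $k\le4(7m-1)+6$, enemies are at distance $\Omega(1)$, and the diameter is $O(m)$. This proves Theorem 1. ∎

**Paying with the margin.** In higher dimension, a doubling can be bought with a constant factor in the margin, at no cost in $\kappa$.

**Theorem 2.** *For all $h,m\ge1$ there is a training set in $\mathbb R^{67}$ with two classes, $\kappa=2h$ and $\gamma\ge4^{-m}/(10h)$, on which FCNN selects more than $2^{hm}$ points.*

*Proof.* We prescribe a forest of nominations and then realize it geometrically.

*The forest.* There are *stages* $i=0,\dots,hm-1$, each with three groups $A_i,B_i,C_i$. The group $A_0$ has one red and one blue point. The other groups consist of the following children, each colored opposite to its parent:

- $B_i$ has one child of each point of $A_i$;
- $C_i$ has one child of each point of $A_i\cup B_i$;
- $A_{i+1}$ has one child of each point of $C_i$.

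Thus $|A_i|=2^{i+1}$, and every group contains both colors. A point $p$ of stage $i$ belongs to *tower* $j_p=\lfloor i/m\rfloor$ and has *radius* $r_p=4^{-(i\bmod m)}$. Each tower also has a red and a blue *hub* of radius $4^{-m}$, which are not in the forest.

The *type* of a forest point consists of its letter, its color, and the parities of its stage and tower. The hubs form two more types, one per color, making 26 in all. Call two types *related* if they occur as the types of a parent and its child.

There are at most 40 related pairs: 24 within stages and at most 16 between stages. In each pair it is unambiguous which type is the parent, since consecutive stages have different parities.

*The coordinates.* Label the points with distinct positive even integers. For a related pair $\pi$ and a point $p$ of its parent type, let $f_\pi(p)$ be the label of $p$. For $p$ of its child type, let $f_\pi(p)$ be the label of the parent of $p$, or $0$ if there is none. For an unrelated pair put $f_\pi=0$.

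Set $\beta_\pi=1$ for related pairs with letters $A,B$, and $\beta_\pi=2$ for other related pairs. For unrelated pairs, set $\beta_\pi=3$ if the colors agree and $\beta_\pi=4$ otherwise.

Take orthonormal vectors $e_0$, one $e_\theta$ per type, and one $e_\pi$ per related pair. These number at most 67. For $p$ of type $\theta$ and small $\delta>0$, let $\hat p$ be the unit vector in the direction of
$$e_\theta+\sqrt{2\delta}\sum_{\text{related }\pi\ni\theta}f_\pi(p)\,e_\pi-\delta\sum_{\theta'\ne\theta}\Big(f_{\theta\theta'}(p)^2+\tfrac12\beta_{\theta\theta'}\Big)e_{\theta'}.$$
Place $p$ at $10j_pe_0+r_p\hat p$. Points of the same group and color are distinct, because their parents are.

If $p,q$ have the same type, then $\langle\hat p,\hat q\rangle\to1$ as $\delta\to0$. If their types form a pair $\pi$, then $\langle\hat p,\hat q\rangle=-\delta g(p,q)+O(\delta^2)$, where
$$g(p,q)=\beta_\pi+(f_\pi(p)-f_\pi(q))^2.$$
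Here $h$ and $m$ are fixed as $\delta\to0$. For points of different types we obtain
$$|p-q|^2=100(j_p-j_q)^2+r_p^2+r_q^2+2\delta r_pr_q\,g(p,q)+O(\delta^2).\tag{2}$$
The value of $g$ is $1$ or $2$ for a parent and its child, $3$ for friends, and at least $4$ for all other pairs of enemies.

Enemies have different types. So by (2), the nearest enemy of every point is the opposite hub of its tower, and $\kappa=2h$. Enemies are more than $4^{-m}$ apart, and the diameter is less than $10h$.

*The run.* Start from $A_0$. We show that each iteration selects exactly the next group in the order $A_0,B_0,C_0,A_1,\dots$. Suppose this has held so far. Let $Q$ be the selected part of the latest stage $i$, with radius $r$ and tower $j$. It contains both colors, and every selected point that has an unselected child.

Hubs of earlier towers keep their friendly owners, because later towers are too far away. Any other unselected point $q$ lies in tower $j$ or later, and its owner lies in tower $j$. Among the selected points of a type different from that of $q$, equation (2) shows that the nearest lies in $Q$ and minimizes $g(\cdot,q)$ there.

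Suppose that $q$ has no parent in $Q$. Every enemy in $Q$ has $g\ge4$. A friend in $Q$ either has $g=3$, or has the type of $q$ and is nearer still. So $q$ is owned by a friend.

Suppose that $q$ has its parent in $Q$. This parent is the unique minimizer of $g$. Tower $j$ contains points of the type of $q$ only if $q$ lies in that tower. In that case the selected ones are at least two stages before $q$, and so have radius at least $4r$. They are at distance at least $3r$ from $q$, while the parent is within $2r$. So the parent owns $q$.

Thus the enemies owned by a selected point are exactly its unselected children. A point of $A_i$ nominates its child in $B_i$ first, since that child has the smaller value of $g$. This completes the induction.

Finally, add many friends very close to each point of $A_0$, so that the centroids fall in these two clumps. All comparisons above are strict. Hence the centroids behave like $A_0$, each owns the rest of its clump, and the bounds on $\kappa$ and $\gamma$ are preserved. ∎

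Given $\kappa\ge2$ and $\gamma\le(5\kappa)^{-2}$, take $h=\lfloor\kappa/2\rfloor$ and $m=\lfloor\frac14\log\frac1\gamma\rfloor$. The resulting set has at most $\kappa$ nearest-enemy points and margin at least $\gamma$, and FCNN selects at least $(1/\gamma)^{\kappa/24}$ of its points.

## 3 Every Outbreak Ends

Let $T$ be the number of iterations that select new points. An iteration at most doubles the subset, so FCNN selects at most $c\,2^T$ points. To bound $T$, we use the fact that points from *different* iterations do keep their distance. If $p$ nominates $q$, then
$$|q-x|\ge|q-p|\ge\rho(q)\quad\text{for every $x$ selected before }q.\tag{3}$$

**Nearest-enemy points.** Put $\Lambda=1+\lfloor\log\frac1\gamma\rfloor$ and $W=5^d\kappa\Lambda$. The packing argument that bounds the size of SFCNN in [6] also bounds the duration of FCNN.

**Theorem 3.** *We have $c\le W$ and $T\le W$. Hence FCNN selects $(2/\gamma)^{O(\kappa)}$ points.*

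*Proof.* Split $P$ into $\kappa\Lambda$ *buckets*, according to $\mathrm{ne}(p)$ and the dyadic range $[\sigma,2\sigma)$ containing $\rho(p)$. Each bucket lies in a ball of radius $2\sigma$. Choose one nominee from each iteration. By (3), those in a common bucket are at least $\sigma$ apart, so a volume comparison allows at most $5^d$ of them. The same holds if we choose one point from each class. ∎

**Chains.** A *link* is a pair $(p,q)$ in which $q$ is a child of $p$. Its *tail* is $p$, its *head* is $q$, and its length is $\ell=|p-q|$. A *chain* is a directed path of links. The angle bound below is from [8, Lemma 8].

**Lemma 4.** *Any two children of $p$ subtend an angle of at least $60^\circ$ at $p$. Moreover, some chain has $\Omega(T)$ links.*

*Proof.* A point owns all its future children from the moment it is selected. If $q$ is an earlier child than $q'$, then $|p-q|\le|p-q'|\le|q-q'|$, which gives the angle. So $p$ has $O(1)$ children. It nominates them in the iterations immediately following its own selection. Tracing the ancestors of a point from iteration $T$ gives the chain. ∎

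Let $X\subseteq P$ contain all nearest-enemy points, and fix a constant $C\ge1000$. For a link $(p,q)$, let $K$ be the set of points of $X$ within $C\ell$ of $q$. It contains the two distinct points $\mathrm{ne}(q)$ and $\mathrm{ne}(\mathrm{ne}(q))$. If $\operatorname{diam}K<\ell/C$, we call $K$ the *core* of the link.

**Lemma 5.** *A chain has $O(|X|)$ links without a core. There are fewer than $|X|$ distinct cores.*

*Proof.* The well-separated pair decomposition [2] provides $O(|X|)$ pairs $(x_j,y_j)$ with this property: any distinct $x,y\in X$ satisfy $|x-x_j|,|y-y_j|\le|x-y|/4$ for some $j$.

A link without a core has $x,y\in K$ with $\ell/C\le|x-y|\le2C\ell$. Charge it to the corresponding $j$. Then $s=|x_j-y_j|$ lies between $\ell/(2C)$ and $3C\ell$. The heads charged to $j$ lie within $4C^2s$ of $x_j$, and by (3) they are at least $s/(3C)$ apart. So there are $O(1)$ of them.

A core lies within $2\ell$ of the head of its link. Its distance from the rest of $X$ therefore exceeds $(C-2)\ell$, which exceeds its diameter. If two cores meet, the one of smaller diameter is thus contained in the other. The cores form a laminar family of sets of size at least two, and the count follows. ∎

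When studying a core $K$, we put the origin at one of its points. We write $r=\operatorname{diam}K$, and let $D$ be the distance from the origin to $X\setminus K$. If $K=X$, we set $D=C\operatorname{diam}P$. Every link $(p,q)$ with core $K$ satisfies
$$\ell>Cr,\qquad D\ge(C-2)\ell,\qquad|q|\le\ell+r.\tag{4}$$

**Border points.** We now remove the dependence on the margin. By Theorem 2, this requires a property of border points that nearest-enemy points lack. Lemma 7 supplies it.

**Theorem 6.** *FCNN stops after $O(k)$ iterations and selects $2^{O(k)}$ points.*

Let $X$ be the set of border points and $C=1000$. Consider any continuous path from a point $p$ to an enemy $q$. By connectedness, some point $z$ of the path has, among its nearest points in $P$, one in the class of $p$ and one outside it. Both are border points, and in particular $c\le k$.

If the path is the segment $pq$, these two points lie within $\min(|z-p|,|z-q|)$ of $z$. Hence *the closed ball with diameter $pq$ contains two border points of different classes*.

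Fix a core $K$, and call $\{x:10r\le|x|\le D/20\}$ its *shell*.

**Lemma 7.** *Enemies $p,q$ in the shell subtend an angle greater than $150^\circ$ at the origin. In particular, $|p-q|\ge|p|+0.8|q|$.*

*Proof.* Suppose the angle is at most $150^\circ$, and take $z$ on its bisecting ray with $|z|=D/3$. Let $x\in\{p,q\}$. Since $\cos75^\circ>1/4$,
$$|z-x|^2<|z|^2-\tfrac12|z||x|+|x|^2\le|z|^2-0.35|z||x|<(|z|-r)^2.$$
So $z$ is strictly closer to $x$ than to any point of $K$. By convexity of half-spaces, the same holds for the whole segment $xz$. Every point of this segment is also within $D/3$ of $x$, and at distance at least $2D/3$ from $X\setminus K$.

Thus no point of the path from $p$ through $z$ to $q$ has a border point as a nearest point, which is a contradiction. The inequality follows by projecting $p-q$ onto the direction of $p$. ∎

*Proof of Theorem 6.* By Lemmas 4 and 5, it suffices to show that a chain has at most three links with core $K$. We show that each of the following cases occurs at most once.

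*Case 1: $|q|<20r$.* The heads of two such links would be less than $40r$ apart, contradicting (3) and (4).

*Case 2: $|p|<20r$.* Here $|q|>100r$. We claim that the chain never returns to the ball of radius $100r$ about the origin. Otherwise some later link $(x,y)$ has $|x|>100r\ge|y|$. By (3), $|x-y|\le|y-p|\le120r$.

The ball with diameter $xy$ contains a border point $b$, and $b\in K$ because $220r<D$. Then
$$|x-b|^2+|y-b|^2\le|x-y|^2\le(|y-b|+|b-p|)^2.$$
This gives $|x-b|^2\le(2\cdot101\cdot21+21^2)r^2<(99r)^2$, which contradicts $|x|>100r$.

*Case 3: $|p|,|q|\ge20r$.* Both points have norm at most $3\ell$, so they lie in the shell. By Lemma 7,
$$\ell\ge\max(|p|,|q|)+16r.\tag{5}$$
By (3), no point of norm less than $10r$ was selected before $q$. We show that such a point is selected together with $q$. This rules out Case 3 in all later iterations.

The core contains two classes, so it contains an enemy $b$ of $p$. Let $p'$ be the owner of $b$ when $q$ is nominated. From $|p'-b|\le|p-b|$ we get $10r\le|p'|\le|p|+2r$, so $p'$ lies in the shell.

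If $p'$ were an enemy of $p$, then both $p'$ and $q$ would be within $30^\circ$ of the direction $-p$. This would give $|p'-q|\le\max(|p'|,|q|)<\ell$ by (5), contradicting (3). So $p'$ has the class of $p$.

Therefore $p'$ owns its enemy $b$, and nominates some $q'$ with $|p'-q'|\le|p'|+r$. We have $|q'|\le2|p'|+r\le9\ell\le D/20$. If $|q'|\ge10r$, Lemma 7 would give $|p'-q'|\ge|p'|+8r$. Hence $|q'|<10r$, as required. ∎

Together, Theorems 1 and 6 show that the worst case is $2^{\Theta(k)}$ for every fixed $d\ge2$.

**The plane.** The rows of Theorem 1 double by nominating in opposite directions. In the plane, almost all branching must look like this, and such branching cannot be paid for with the margin.

**Theorem 8.** *In $\mathbb R^2$, FCNN selects $(\log\frac4\gamma)^{O(\kappa)}$ points.*

*Proof.* Put $\eta=10^{-3}$ and $\alpha=\eta/4$. Call a selected point *flat* if it has at most one child, or exactly two that subtend an angle of at least $\pi-\alpha$. A *reversal* is a link from a flat point to its second child.

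*Few points are not flat.* Let $p$ be such a point, in a bucket of scale $\sigma$. By Lemma 4, two of its children subtend an angle in $[\pi/3,\pi-\alpha]$. Both are at distance at least $\sigma$ from $p$, and both lie in its Voronoi cell in the selected subset just after $p$ is selected.

By convexity, this cell contains a triangle of area $\Omega(\sigma^2)$ within distance $3\sigma$ of $\mathrm{ne}(p)$. Cells from the same iteration have disjoint interiors. So each bucket contributes $O(1)$ such points per iteration, and there are $O(W^2)$ in total.

*A chain has $O(\kappa)$ reversals.* Apply Lemma 5 with $X$ the set of nearest-enemy points and $C=10/\eta^2$. It suffices to show that at most five reversals of the chain share a core $K$. Let $(p,q)$ be one of them.

First we show that $|p|\le\eta\ell$. Suppose otherwise, so that also $|p|>r$. Write $q=p+\ell a$, and write the first child as $q_1=p+\ell_1a_1$, where $a,a_1$ are unit vectors. Then $\ell_1\le\ell$ and $|a+a_1|\le\alpha$.

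The point $\mathrm{ne}(q_1)$ is within $\ell_1$ of $q_1$, so it lies in $K$ and $|q_1|\le\ell_1+r$. Squaring gives $\langle p,a_1\rangle\le r$, whence $\langle p,a\rangle\ge-r-\alpha|p|$. Squaring $|q|\le\ell+r$ now gives
$$|p|^2\le4\ell r+r^2+2\alpha\ell|p|\le5\ell^2/C+|p|^2/2.$$
So $|p|\le\eta\ell$ after all.

Next we show that all points of the chain after $q$ have norm at least $\ell/4$. Any $x\in P$ with $|x|\le2\ell$ has an enemy among $p,q$. Hence $\mathrm{ne}(x)\in K$ and $\rho(x)\ge|x|-r$.

If a later link $(x,y)$ has $|y|\le\ell/2$, then (3) gives $|x-y|\le|y-p|\le|y|+\eta\ell$. So $|x|\le2\ell$, and $\rho(x)\le|x-y|$ yields $|x|\le|y|+2\eta\ell$. To descend from $|q|>\ell/2$ to below $\ell/4$, the chain would therefore need at least 100 points with norms in $[\ell/4,\ell/2]$. By (3) these are at least $\ell/5$ apart, and an area comparison allows only 36.

Now let $(p^*,q^*)$ be a later reversal with core $K$, of length $\ell^*$. The two claims give $\ell^*\ge|p^*|/\eta\ge250\ell$, so $|q^*|>2|q|$. If $q$ and $q^*$ subtended at most $60^\circ$ at the origin, then, since $|q|>4r$,
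$$|q^*-q|^2\le|q^*|^2-\tfrac12|q^*||q|<(|q^*|-r)^2\le(\ell^*)^2.$$
This contradicts (3). The heads thus have pairwise angles greater than $60^\circ$, and there are at most five.

*Counting.* Every selected point is reached from a centroid, or from a child of a non-flat point, by a possibly empty chain whose tails are all flat. There are $O(W^2)$ starting points. Given its start, such a chain is determined by its length, which is at most $W$, and by the positions of its reversals.

If a chain has at most $b\kappa$ reversals, the number of choices for these positions is at most
$$\sum_{i\le b\kappa}\binom Wi\le\Lambda^{b\kappa}\Big(1+\frac1\Lambda\Big)^W\le\Lambda^{b\kappa}e^{25\kappa}.$$
Multiplying by $O(W^3)$ gives $(2\Lambda)^{O(\kappa)}$, as claimed. ∎

We have not determined the exact dependence on $\gamma$ in the plane, nor the smallest dimension, between 3 and 67, in which $(1/\gamma)^{\Omega(\kappa)}$ points can be forced.
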